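# Combinatorial Bandits for Resource Allocation without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker repeatedly divides a budget $Q$ among $K$ resources and observes a noisy reward from each. Existing guarantees for general rewards grow polynomially with the number of budget levels or, for continuous budgets, with a known Lipschitz constant $L$. We show that both dependences become polylogarithmic if more budget never lowers a resource's mean reward. One deterministic polynomial-time algorithm has regret $\tilde O(KT^{2/3})$ over $T$ rounds, even with super-polynomially many levels. For continuous budgets it needs no continuity at all, outside an arbitrarily small set of budgets. It also competes with the best discretization of each instance in hindsight, which gives faster rates, down to polylogarithmic regret. A lower bound for every monotone instance with means in $[1/4,1/2]$ matches this guarantee up to logarithms, an additive $K\sqrt T$ and a factor $K$. The factor $K$ disappears for concave rewards on fine grids, and for arbitrary monotone rewards when $K\ge\sqrt T$. Finally, we determine the minimax regret of continuous allocation up to logarithms for all $K,L,Q,T$, with and without monotonicity.

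## 1 Introduction

Computing time, power and spectrum are often allocated before the operator knows what they are worth to each user. The rewards need not be concave or even continuous. For example, a job may be worthless until its allocation passes an unknown threshold.

Zuo and Joe-Wong [1] model this task as a combinatorial bandit with one arm for each resource and budget level. With $N$ levels their regret is $\tilde O(\sqrt{QKNT})$. For continuous budgets they assume a known Lipschitz constant, fix a grid, and obtain a bound proportional to $L^{1/3}T^{2/3}$. They ask whether adaptive discretization can do better, and what the lower bounds are.

We address both questions and largely remove the smoothness assumption. The only structure we need is monotonicity, which holds whenever a resource can discard budget it does not want. Non-monotone Lipschitz rewards are also covered, since adding a known linear function makes them monotone. Our contributions are as follows.

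- **An algorithm that needs no smoothness parameter (Theorem 1).** Its regret is governed by the best discretization of the unknown reward *values*. For monotone rewards, its regret and running time depend only polylogarithmically on $N$.
- **Lower bounds for individual instances (Theorem 2).** These hold even for algorithms that are given an approximation of the instance.
- **Continuous budgets with discontinuous rewards (Theorem 3).**
- **The minimax regret of continuous allocation (Theorem 4).** Outside the range of linear regret, it is $\tilde\Theta((K^2LQ)^{1/3}T^{2/3})$ for Lipschitz rewards. Monotonicity replaces $LQ$ by $\min\{K,LQ\}$.

The main obstacle is that optimism works badly with monotonicity. A poor reward at one level rules out that level and the lower ones. To save budget, an optimistic learner next tries the lowest level that is not ruled out, so it may scan the levels one at a time. Separate binary searches do not solve this, because the midpoints of different resources may be jointly infeasible or very suboptimal.

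We add to the optimistic index a bonus that grows logarithmically with the distance from the edge of the uncertain region. Maximizing this index makes the offline oracle coordinate all the binary searches, with no further polynomial loss in $K$.

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 treat discrete and continuous budgets, and Section 6 states what remains open. The proofs are in the appendix.

## 2 Related Work

Sharper guarantees for online allocation usually restrict the form of the rewards. Examples include linear rewards with a cutoff [2], a single threshold per resource [3], concave rewards with gradient feedback [4], and censored models [5, 6]. We follow the general formulation of [1], which builds on the CUCB algorithm [7, 8].

Adaptive discretization for Lipschitz bandits was developed in [9, 10], refined in [11], and applied to contextual combinatorial bandits in [12]. Our complexity measure is modeled on the zooming number of [9]. It differs in that its metric is unknown to the learner and its accuracy is shared among the resources. Without shape constraints, adapting to unknown smoothness is in general impossible [13].

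Confidence bands for monotone functions, built from interval averages, go back to Dümbgen [14]. Chatterjee and Sen [15] use such bands in contextual bandits. Querying deep inside an uncertain region is the principle behind noisy binary search [16] and cutting-plane methods. The new ingredients here are the bonus that enforces this principle through an optimization oracle, and its analysis in Lemma 1.

Our lower bounds use the usual change of measure [17]. They also use the Shapley–Folkman rounding argument for separable programs [18].

## 3 Problem Formulation

### 3.1 Offline Setting

Resource $k\in[K]$ has mean reward $f_k(a)\in[0,1]$ at level $a$. The offline problem is to maximize
$$F(\mathbf a)=\sum_k f_k(a_k)\quad\text{over }\mathbf a\in\mathcal X .$$
Under a *budget constraint*, $\mathcal X$ consists of all nonnegative vectors, integer or real, with $\sum_k a_k\le Q$. Write $\mathrm{opt}=\sup_{\mathcal X}F$ and $\Delta(\mathbf a)=\mathrm{opt}-F(\mathbf a)$. A feasible allocation is *$\epsilon$-optimal* if $\Delta(\mathbf a)\le\epsilon$.

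**Condition 1.** For each $k$, the learner knows a nondecreasing function $c_k$ such that $g_k=f_k+c_k$ is nondecreasing.

The main case is that of *monotone* rewards, where $c_k=0$. If $f_k$ is $L$-Lipschitz but not monotone, take $c_k(a)=La$.

### 3.2 Online Setting

In round $t$ the learner chooses $\mathbf a_t\in\mathcal X$ and observes a reward $Y_{k,t}\in[0,1]$ from each resource. Given the past and $\mathbf a_t$, this reward has mean $f_k(a_{k,t})$. The regret is
$$\mathrm{Reg}(T;f)=\mathbb E\sum_{t=1}^T\Delta(\mathbf a_t).$$
All shape assumptions concern the means only. Our upper bounds allow any dependence between resources. Our lower bounds use independent Bernoulli rewards.

## 4 Online Discrete Resource Allocation

Let $\mathcal X$ be any nonempty subset of $\{0,\dots,N-1\}^K$. The number $N$ may be very large. Put
$$H=\lceil\log_2(N+1)\rceil,\qquad \iota=\ln(2KNT),\qquad \Lambda=H^2\iota^2 .$$

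For levels $u\le v$, let $n_{k,t}(u,v)$ count the rounds $s<t$ with $a_{k,s}\in[u,v]$. Let $\hat g_{k,t}(u,v)$ be the average of $Y_{k,s}+c_k(a_{k,s})$ over those rounds. Using only intervals with a positive count, define the bands
$$\overline g_{k,t}(a)=\min\Big\{c_k(a)+1,\ \min_{s\le t,\ a\le u\le v}\Big[\hat g_{k,s}(u,v)+\sqrt{\iota/n_{k,s}(u,v)}\Big]\Big\},$$
$$\underline g_{k,t}(a)=\max\Big\{c_k(a),\ \max_{s\le t,\ u\le v\le a}\Big[\hat g_{k,s}(u,v)-\sqrt{\iota/n_{k,s}(u,v)}\Big]\Big\}.$$
Both bands are nondecreasing in $a$ and tighten over time. Hence, for each threshold $\theta\in\mathbb R$,
$$J_{k,t}(\theta)=\{a:\underline g_{k,t}(a)<\theta<\overline g_{k,t}(a)\}$$
is an interval of levels that shrinks over time. It consists of the levels whose value could still lie on either side of $\theta$. Define the *height* of level $a$ by
$$h_{k,t}(a,\theta)=\big\lceil\log_2\big(1+\mathrm{dist}(a,\mathbb Z\setminus J_{k,t}(\theta))\big)\big\rceil\in\{0,\dots,H\}.$$
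It is positive exactly on $J_{k,t}(\theta)$.

> **Algorithm 1: CUCB with a bisection bonus**
>
> For $t=1,\dots,T$:
>
> 1. Compute the indices $\displaystyle I_{k,t}(a)=\overline g_{k,t}(a)-c_k(a)+\frac1H\int_{\mathbb R}h_{k,t}(a,\theta)\,d\theta$.
> 2. Choose $\mathbf a_t\in\mathcal X$ that maximizes $I_t(\mathbf a)=\sum_kI_{k,t}(a_k)$ up to an additive $1/(HT)$.
> 3. Play $\mathbf a_t$, observe the rewards and update the bands.

The regret depends on the following measure of an instance.

**Definition.** An *$\epsilon$-cover* consists of a family $\mathcal I_k$ of closed real intervals for each resource, with the following property. For every $\epsilon$-optimal $\mathbf a$ there are $P_k\in\mathcal I_k$ with $g_k(a_k)\in P_k$ and $\sum_k|P_k|\le\epsilon$. The *discretization cost* is
$$Z(\epsilon)=\inf_{\epsilon\text{-covers}}\ \sum_k\sum_{P\in\mathcal I_k}\frac1{|P|}.$$

A cover may depend on $f$, may ignore poor allocations, and may distribute its accuracy unevenly over resources and levels.

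**Theorem 1.** *Under Condition 1, Algorithm 1 satisfies*
$$\mathrm{Reg}(T;f)\le 41+\sum_{\epsilon\in2^{\mathbb Z}\cap[40/T,\,2K]}\min\{T\epsilon,\ C\Lambda Z(\epsilon)\},\tag{1}$$
*where $C$ is a universal constant. For monotone rewards and a budget constraint, it runs in time $\mathrm{poly}(K,T,\log N)$.*

**Corollary 1.** *Algorithm 1 has all of the following guarantees, without knowing which applies.*

1. *If $\sum_k(g_k(a_k)-g_k(0))\le G$ on $\mathcal X$, the regret is $O\big(K\sqrt{\Lambda T}+(\Lambda K^2G)^{1/3}T^{2/3}\big)$. For monotone rewards one can take $G=K$, which gives $\tilde O(KT^{2/3})$.*
2. *Suppose $\Delta(\mathbf a)\ge b\sum_k|g_k(a_k)-g_k(a_k^*)|^\gamma$ for some $\mathbf a^*$ and constants $b>0$, $\gamma\ge1$. Then the regret is $\tilde O\big(KT^{(2\gamma-1)/(3\gamma-1)}\big)$.*
3. *If each $g_k$ takes at most $S$ values and every positive gap is at least $\Delta_{\min}\le K$, the regret is $O(\Lambda SK^2/\Delta_{\min})$.*

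Part 2 gives the rate $\sqrt T$ for $\gamma=1$ and $T^{3/5}$ for $\gamma=2$. Part 3 gives polylogarithmic regret for step rewards with unknown thresholds.

We next compare each term of (1) with what an informed learner could achieve. Let $R_T(f,\eta)$ be the minimax regret over monotone instances $f'$ with $\sum_k\|f'_k-f_k\|_\infty\le\eta$. Here the learner knows $f$ and $\eta$.

Define the *nonconcavity* $\Gamma$ of $f$ as the least number such that
$$f_k(\lfloor\mathbb EA\rfloor)\ge\mathbb Ef_k(A)-\Gamma$$
for every $k$ and every random level $A$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For every monotone $f$ with values in $[1/4,1/2]$, every $T$ and every $\epsilon\in(0,2K]$,*
$$R_T\big(f,\ C\epsilon\ln(2KT)\big)\ \ge\ c\min\{T\epsilon,\ Z(\epsilon)/\kappa\}-K\sqrt T .$$
*Here $\kappa=K$ for an arbitrary feasible set. Under a budget constraint with $\Gamma\le K/\sqrt T$, one can take $\kappa=1$.*

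We always have $\Gamma\le1$, so under a budget constraint $\kappa=1$ for every instance when $K\ge\sqrt T$. For concave rewards, $\Gamma$ is at most the largest gain from one unit of budget, so $\kappa=1$ whenever that gain is at most $K/\sqrt T$. In these cases, and whenever $K$ is bounded, every term of (1) is tight up to logarithms and the additive $K\sqrt T$.

Some dependence on $N$ is unavoidable. Take $K=2$ and $Q=N-1$, with
$$f_1(a)=\mathbb 1\{a\ge\tau\},\qquad f_2(a)=\mathbb 1\{a\ge Q-\tau\}\tag{2}$$
for a uniformly random level $\tau$. Only $(\tau,Q-\tau)$ is optimal, and each round has at most four outcomes. The optimum is therefore played within $t$ rounds with probability at most $4^t/N$. This forces regret $\Omega(\min\{T,\log N\})$.

## 5 Online Continuous Resource Allocation

Now the levels are real and $\mathcal X$ is given by a budget constraint. Extra levels are almost free in Theorem 1, so the grid no longer has to balance learning against rounding error.

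> **Algorithm 2: continuous budgets**
>
> Run Algorithm 1 on the feasible allocations whose coordinates are multiples of $Q/(N-1)$.

In this section, regret, gaps and $Z$ all refer to the continuous problem.

**Theorem 3.** *Algorithm 2 satisfies (1) and Corollary 1 in each of the following cases.*

1. *The rewards are $L$-Lipschitz and $N\ge1+KLQT$.*
2. *The rewards are monotone, possibly discontinuous, and $N\ge1+K^2T/\delta$ for some $\delta\in(0,1)$. In this case, for every $Q_{\max}>0$, the claim holds for all budgets $Q\in(0,Q_{\max}]$ outside a set of measure at most $\delta Q_{\max}$.*

The dependence on $1/\delta$ is polylogarithmic. The exceptional set depends on $f$ and cannot be dropped. Indeed, if $\tau$ is uniform on $[0,Q]$ in (2), every learner has expected regret at least $T$.

**Theorem 4.** *For all $K\ge2$, $L,Q>0$ and $T\ge1$, the minimax regret of continuous allocation is*
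$$\tilde\Theta\Big(\min\big\{KT,\ GT,\ (K^2G)^{1/3}T^{2/3}\big\}\Big).$$
*Here $G=LQ$ for $L$-Lipschitz rewards, and $G=\min\{K,LQ\}$ for monotone $L$-Lipschitz rewards. The lower bound hides only a universal constant. The upper bound hides a factor $O(\ln^{4/3}(2K(1+LQ)T))$.*

Thus the factor $L^{1/3}$ in [1] is necessary for non-monotone rewards. With monotonicity, the regret stops growing polynomially in $L$ once $L\ge K/Q$. Logarithmic worst-case regret is impossible in both classes.

## 6 Conclusion and Future Work

Monotonicity can replace smoothness in online resource allocation. A logarithmic bonus lets an optimistic algorithm search very fine budget levels and compete with the best discretization of the instance.

Three gaps remain. First, we do not know the exact dependence on $K$ for individual instances with $\Gamma>K/\sqrt T$, or below the level $K\sqrt T$. Second, we have not optimized the logarithms. Third, our analysis needs an oracle with small additive error. Such an oracle exists for a budget constraint, but we do not cover the constant-factor approximation oracles allowed in [1].

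# Appendix

## A Proof of Theorem 1

### A.1 Concentration

Fix $k$, an interval $[u,v]$ of levels, and $n\le T$. The noise terms at successive visits to $[u,v]$ are martingale differences, each confined to an interval of length one. By the Azuma–Hoeffding inequality, the probability that $n$ visits occur and their average noise exceeds $\sqrt{\iota/n}$ in absolute value is at most $2e^{-2\iota}$.

Let $\mathcal E$ be the event that this happens for no $(k,u,v,n)$. A union bound gives $\Pr(\neg\mathcal E)\le1/(2KT)$, so $\neg\mathcal E$ contributes at most $1$ to the regret. We work on $\mathcal E$ from now on. Since $g_k$ is nondecreasing, $\underline g_{k,t}\le g_k\le\overline g_{k,t}$.

### A.2 The effect of the bonus

**Lemma 1.** *On $\mathcal E$ there are measurable sets $\Theta_{k,t}\subset\mathbb R$ with the following two properties.*

1. *In every round, $\Delta(\mathbf a_t)\le2\sum_k|\Theta_{k,t}|+4/T$.*
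2. *For every $k$, $\theta$ and $r>0$, at most $O(\Lambda/r^2)$ rounds satisfy both $\theta\in\Theta_{k,t}$ and $|g_k(a_{k,t})-\theta|\ge r$.*

*Proof.* Let
$$w_{k,t}(a)=\overline g_{k,t}(a)-\underline g_{k,t}(a)\le1 .$$
This is the measure of the thresholds at which $a$ has positive height. Hence $0\le I_{k,t}-f_k\le2w_{k,t}$.

Put $W_t=\sum_kw_{k,t}(a_{k,t})$ and $e_t=\max_{\mathcal X}I_t-\mathrm{opt}$. Upper bands and heights never increase, so $e_t\in[0,2K]$ is nonincreasing. The choice of $\mathbf a_t$ gives
$$e_t+\Delta(\mathbf a_t)\le2W_t+1/T.\tag{3}$$

Divide time into epochs. An epoch that starts in round $s$ continues as long as
$$e_s-e_t\le\frac{e_t+1/T}{4H}.$$
Between the starts of consecutive epochs, $e_t+1/T$ falls by a factor of at least $1+1/(4H)$. So there are $O(H\iota)$ epochs. For $t$ in the epoch that starts at $s$, define
$$\Theta_{k,t}=\{\theta:\ h_{k,t}(a_{k,t},\theta)=h_{k,s}(a_{k,t},\theta)\ge1\}.$$

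*Property 1.* At every other threshold of positive height, the height has dropped by at least one since round $s$. Therefore
$$W_t-\sum_k|\Theta_{k,t}|\le H\big(I_s(\mathbf a_t)-I_t(\mathbf a_t)\big)\le H(e_s-e_t)+\frac1T\le\frac{e_t}4+\frac5{4T}.$$
Substituting this into (3) and using $e_t\ge0$ proves the property.

*Property 2.* If $\theta\in\Theta_{k,t}$, then $|g_k(a_{k,t})-\theta|\le1$. We may thus assume $r\le1$.

Fix an epoch and a height $j\in[H]$. The levels that have height $j$ for $\theta$ at the start of the epoch lie in two *zones*, one measured from each end of $J_{k,s}(\theta)$. Each zone consists of $2^{j-1}$ consecutive integers.

Fix a zone. Consider the rounds of the epoch in which $a_{k,t}$ lies in the zone, still has height $j$, and satisfies $g_k(a_{k,t})\le\theta-r$. Suppose that $n=\lceil4\iota/r^2\rceil$ such rounds have occurred. Let $u$ and $v$ be the smallest and largest levels played in them.

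By monotonicity, $g_k\le\theta-r$ throughout $[u,v]$. In every later round, therefore,
$$\overline g_{k,t}(u)\le\theta-r+2\sqrt{\iota/n}\le\theta ,$$
so $u\notin J_{k,t}(\theta)$. Every level of the zone is within $2^{j-1}-1$ of $u$, so its height is now less than $j$. No further such round can occur.

The case $g_k(a_{k,t})\ge\theta+r$ is symmetric, using $\underline g_{k,t}(v)\ge\theta$. Summing over epochs, heights, zones and the two cases gives $O(H\iota\cdot H\cdot\iota/r^2)$ rounds. ∎

### A.3 Summing the regret

We use Property 1 with $5/T$ in place of $4/T$. The slack will be needed for Theorem 3.

Group the rounds of positive gap by the power of two $\epsilon$ with $\Delta(\mathbf a_t)\in(\epsilon/2,\epsilon]$. The groups with $\epsilon<40/T$ contribute at most $40$ in total. Any other group contributes at most $T\epsilon$, and each of its rounds has $\sum_k|\Theta_{k,t}|\ge3\epsilon/16$.

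Fix such a group and an $\epsilon$-cover. Let $P_{k,t}$ be the intervals that the cover assigns to $\mathbf a_t$. Remove from $\Theta_{k,t}$ the thresholds within $|P_{k,t}|/16$ of $g_k(a_{k,t})$. Summed over $k$, this removes measure at most $\epsilon/8$. The remaining measure is at least $\epsilon/16\ge\Delta(\mathbf a_t)/16$.

Now fix $P\in\mathcal I_k$. By Property 2, the remaining measure for resource $k$, summed over the rounds with $P_{k,t}=P$, is at most
$$\int_{\mathbb R}\frac{O(\Lambda)\,d\theta}{\max\{|P|/16,\ \mathrm{dist}(\theta,P)\}^2}=O\Big(\frac{\Lambda}{|P|}\Big).$$
Sum over $k$ and $P$, and take the infimum over covers. The group contributes $O(\Lambda Z(\epsilon))$, which proves (1).

### A.4 Running time

When $c_k=0$, the bands change only at levels already played, and only intervals with played endpoints are needed to compute them. The thresholds therefore fall into $O(t)$ classes, on each of which $J_{k,t}(\theta)$ is constant. So $I_{k,t}$ is a step function with $O(tH)$ pieces.

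Under a budget constraint, it suffices to consider the left endpoint of each piece. Round the index values down to multiples of $1/(KHT)$. Dynamic programming over the resources then finds the least budget that attains each total rounded value. This performs step 2 in time $\mathrm{poly}(K,T,\log N)$. ∎

### A.5 Proof of Corollary 1

*Part 1.* Starting at $g_k(0)$, lay consecutive intervals of lengths $\frac{\epsilon}{2K}(1+\frac{\epsilon}{2G})^i$ for $i\ge0$. The interval containing $g_k(0)+y$ has length at most $\frac\epsilon2(\frac1K+\frac yG)$. These intervals therefore form an $\epsilon$-cover, and
$$Z(\epsilon)\le\frac{2K^2}\epsilon+\frac{4K^2G}{\epsilon^2}.$$

*Part 2.* Put $r=\epsilon/K$ and let $y$ be the distance of a value from $g_k(a_k^*)$. Cover the values with $y\le r^{1/\gamma}$ by intervals of length $r/2$. For $i\ge0$, cover those with $2^ir^{1/\gamma}<y\le2^{i+1}r^{1/\gamma}$ by intervals of length $b\,2^{i\gamma}r/2$. Each length is at most $(r+by^\gamma)/2$, so this is an $\epsilon$-cover. It gives $Z(\epsilon)=O(Kr^{1/\gamma-2})$.

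*Part 3.* One interval of length $\epsilon/K$ per value gives $Z(\epsilon)\le SK^2/\epsilon$. The groups with $\epsilon<\Delta_{\min}$ in Section A.3 are empty.

In each case the claim follows by summing geometric series in (1). ∎

## B Proof of Theorem 2

Let $C_0$ be a large universal constant and put $T'=\min\{T,\lfloor Z(\epsilon)/(C_0\kappa\epsilon)\rfloor\}$. If $T'\epsilon<10K\sqrt T$, the claim is trivial for small $c$, because $\epsilon\le2K$.

Otherwise we restrict attention to the first $T'$ rounds and rename $T'$ as $T$. We may then assume
$$T\epsilon\ge10K\sqrt T,\qquad Z(\epsilon)\ge C_0\kappa T\epsilon,\tag{4}$$
and, in the case $\kappa=1$, also $\epsilon\ge4\Gamma$. Fix a learner. We will find a nearby instance on which its regret is at least $T\epsilon/10$.

### B.1 Perturbations and covers

To *raise resource $k$ at level $a$ by $r\le1/4$* means to replace $f_k(b)$ by $\max\{f_k(b),f_k(a)+r\}$ for all $b\ge a$. This preserves monotonicity. The increment $u_k$ lies in $[0,r]$, equals $r$ at $a$, and vanishes unless $f_k(b)\in[f_k(a),f_k(a)+r)$.

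Suppose some resources are raised by amounts $r_k$. Let $n_k$ be the expected number of rounds in which $f_k(a_{k,t})$ lies in the corresponding interval, in the instance before raising. All means are in $[1/4,3/4]$. By the chain rule for relative entropy and Pinsker's inequality, the laws of the history in the two instances satisfy
$$\mathrm{TV}\le\Big(3\sum_kr_k^2n_k\Big)^{1/2}.\tag{5}$$

Let $\rho_k$ be a positive function on the finite set of values of $f_k$, and write $\rho(\mathbf a)=\sum_k\rho_k(f_k(a_k))$. Scan the values in increasing order of $\rho_k$. Make $y$ a *center* if no earlier center lies within $2\rho_k(y)$ of it. For a center $z$, put $B_z=[z-\rho_k(z),z+\rho_k(z)]$. Call $z$ *relevant* if $\rho_k(z)\le\rho_k(f_k(a_k))$ for some $\epsilon$-optimal $\mathbf a$.

**Lemma 2.** *For each resource the intervals $B_z$ are disjoint, and $\rho_k(y)\ge\rho_k(z)/2$ for every value $y\in B_z$. If $M$ is a positive integer and $\rho(\mathbf a)\le M\epsilon$ for all $\epsilon$-optimal $\mathbf a$, then*
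$$Z(\epsilon)\le32M^2\sum_k\sum_{z\text{ relevant}}\frac1{\rho_k(z)}.$$

*Proof.* Disjointness is immediate from the scan. Every value $y$ is within $2\rho_k(y)$ of a center $z'$ with $\rho_k(z')\le\rho_k(y)$. Suppose $y\in B_z$ and $\rho_k(y)<\rho_k(z)/2$. Then this $z'$ precedes $z$ and lies within $2\rho_k(z)$ of it, which is impossible.

Around each relevant center take the intervals of radius $2^i\rho_k(z)$ for $i\ge1$. Their reciprocal lengths sum to $1/(2\rho_k(z))$. Each value $y$ of an $\epsilon$-optimal allocation lies in one of these intervals of length at most $8\rho_k(y)$. Cutting every interval into $8M$ equal parts gives an $\epsilon$-cover and multiplies the cost by $64M^2$. ∎

We apply the lemma with radii of the following form. Given measures $\nu_k$ on values, an exponent $p$, a number $\beta>0$ and a cap $\bar r$, set
$$\rho_k(y)=\min\Big\{\bar r,\ \min\{r>0:\ r^p\,\nu_k([y-r,y+r])\ge\beta\}\Big\}.\tag{6}$$
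These radii have three properties:

- If $r\le\rho_k(y)$, then $r^p\nu_k([y,y+r))\le\beta$.
- A center with $\rho_k(z)<\bar r$ satisfies $\rho_k(z)^p\nu_k(B_z)\ge\beta$.
- Each resource has at most one center of radius $1/4$.

### B.2 The case $\kappa=K$

Let $\nu_k(V)$ be the expected number of rounds with $f_k(a_{k,t})\in V$ under $f$. Use (6) with $p=1$, $\beta=1/(324\epsilon)$ and $\bar r=1/4$.

If $\rho(\mathbf a)\le3\epsilon$ for every $\epsilon$-optimal $\mathbf a$, then Lemma 2 gives $Z(\epsilon)\le288(4K+KT/\beta)$. This contradicts (4). So there are an $\epsilon$-optimal $\mathbf a$ and numbers $0\le r_k\le\rho_k(f_k(a_k))$ with $\sum_kr_k=3\epsilon$.

Raise each resource at $a_k$ by $r_k$. The optimum increases by at least $2\epsilon$. The learner's total increment $\sum_{t,k}u_k(a_{k,t})$ lies in $[0,3T\epsilon]$. Under $f$ its expectation is at most $K\beta\le T\epsilon/2$.

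By (5), $\mathrm{TV}\le\sqrt{9\epsilon\beta}=1/6$. The expected increment under the raised instance is therefore at most $T\epsilon$, and the regret there is at least $T\epsilon$. ∎

### B.3 The case $\kappa=1$

Here we perturb the resources independently, so that (5) can be applied to one resource at a time. We need a rounding lemma.

**Lemma 3.** *Let $\mathbf A$ be a random vector of levels with $\mathbb E\sum_kA_k\le Q$. Let $q(\mathbf a)=\sum_kq_k(a_k)$ with $0\le q_k\le3\epsilon$. Then some feasible $\mathbf b$ satisfies*
$$F(\mathbf b)\ge\mathbb EF(\mathbf A)-\epsilon/2,\qquad q(\mathbf b)\ge\mathbb Eq(\mathbf A)-6\epsilon .$$

*Proof.* Maximize the expectation of $q$ over $K$ marginal distributions, subject to expected budget at most $Q$ and expected reward at least $\mathbb EF(\mathbf A)$. This linear program has two constraints besides the $K$ simplices. At an optimal vertex, all but at most two marginals are point masses. Replace those two by the floors of their means. This loses at most $2\Gamma\le\epsilon/2$ in $F$ and at most $6\epsilon$ in $q$. ∎

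**Step 1: the prior.** Put $M=6800$, $\beta=(30M)^{-2}$ and $\bar r=\min\{1/4,3\epsilon\}$. A *plan* is a pair $(\mathbf a,\mathbf r)$ such that:

- $\mathbf a$ is $\epsilon$-optimal;
- each $r_k\in[0,\bar r]$ is a multiple of $\bar r/K$, and $\sum_kr_k\le M\epsilon$;
- the pair is *wide*, meaning $\sum_kr_k\ge M\epsilon/2$, or *tall*, meaning $r_k=3\epsilon$ for some $k$.

There are finitely many plans, and there is at least one. Otherwise $\bar r=1/4$ and $K/4\le M\epsilon$. Lemma 2 with constant radius $1/4$ would then give $Z(\epsilon)=O(K)$, contrary to (4).

A distribution $\mu$ on plans defines a random instance as follows. Independently for each $k$, draw $(A_k,R_k)$ from the $k$-th marginal of $\mu$, and draw a fair coin $\xi_k\in\{0,1\}$. If $\xi_k=1$, raise resource $k$ at $A_k$ by $R_k$. Let $\mathrm{opt}'$ be the new optimum, and put $B=\sum_k\xi_kR_k$. Then $\mathrm{opt}'\ge\mathrm{opt}$ and $\mathbb EB\le M\epsilon/2$.

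Let $\nu_k^\mu(V)$ be the expected number of rounds with $f_k(a_{k,t})\in V$, conditional on $\xi_k=0$. For a plan, define
$$n_k=\nu_k^\mu\big([f_k(a_k),f_k(a_k)+r_k)\big),\qquad \phi_\mu(\mathbf a,\mathbf r)=\frac{\sum_kr_k^3n_k}{\sum_kr_k}.$$
The function $\phi_\mu$ is continuous in $\mu$. By Kakutani's fixed-point theorem, some $\mu$ is supported on the minimizers of $\phi_\mu$. Fix this $\mu$. We show that the Bayesian regret is at least $T\epsilon/5$.

**Step 2: the case $\min\phi_\mu>\beta$.** Use (6) with $\nu_k^\mu$ and $p=2$. Every $\epsilon$-optimal $\mathbf a$ then has $\rho(\mathbf a)\le M\epsilon$, and all its radii are less than $3\epsilon$. Otherwise, decreasing its radii would give a wide or tall plan with $\phi_\mu\le\beta$.

Take any feasible $\mathbf b$. Mix it with an optimal allocation, giving $\mathbf b$ the weight $\omega=\epsilon/(2\epsilon+2\Delta(\mathbf b))$. Lemma 3 with $q=\rho$ produces an $\epsilon$-optimal allocation. Hence $\omega\rho(\mathbf b)\le(M+6)\epsilon$, and so
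$$\rho(\mathbf b)\le4M\big(\epsilon+\Delta(\mathbf b)\big).\tag{7}$$

A relevant center has radius either equal to $1/4$ or below the cap. In the second case, Lemma 2 gives
$$\frac1{\rho_k(z)}\le\frac{\rho_k(z)\,\nu_k^\mu(B_z)}\beta\le\frac2\beta\int_{B_z}\rho_k\,d\nu_k^\mu .$$
The measure $\nu_k^\mu$ is at most twice the unconditional visit measure. Lemma 2 and (7) therefore yield
$$Z(\epsilon)\le32M^2\Big(4K+\frac{16M}\beta\Big(T\epsilon+\mathbb E\sum_t\Delta(\mathbf a_t)\Big)\Big),$$
where $\Delta$ is the gap in the original instance $f$.

For large $C_0$, (4) forces $\mathbb E\sum_t\Delta(\mathbf a_t)\ge MT\epsilon$. Gaps in the random instance are at least $\Delta-B$. So the Bayesian regret is at least $MT\epsilon/2$.

In Steps 3 and 4 we may therefore assume $\phi_\mu\le\beta$ on the support of $\mu$.

**Step 3: the learner gains little.** Condition on $\xi_k=1$ and $(A_k,R_k)=(a_k,r_k)$. Apply (5) to resource $k$ alone, and average over the other resources using Jensen's inequality. This gives
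$$\mathbb E\sum_tu_k(a_{k,t})\le r_kn_k+\sqrt3\,Tr_k^2\sqrt{n_k}\le\sqrt T+3Tr_k^2\sqrt{n_k}.$$
The last step uses $n_k\le T$, treating $r_k\le T^{-1/2}$ and $r_k>T^{-1/2}$ separately.

By Cauchy–Schwarz and (4), the expected total increment is at most
$$K\sqrt T+3T\Big(\mathbb E_\mu\sum_kr_k\Big)^{1/2}\Big(\mathbb E_\mu\sum_kr_k^3n_k\Big)^{1/2}\le\frac{T\epsilon}{10}+3TM\epsilon\sqrt\beta=\frac{T\epsilon}5.\tag{8}$$

**Step 4: the optimum gains more.** We claim that
$$\mathbb E\,\mathrm{opt}'\ge\mathrm{opt}+2\epsilon/5.\tag{9}$$

Suppose first that tall plans have $\mu$-mass at least $1/2$. The events $\{\xi_kR_k=3\epsilon\}$ are independent, and their probabilities sum to at least $1/4$. So one of them occurs with probability at least $1-e^{-1/4}\ge1/5$. In that case $\mathrm{opt}'\ge\mathrm{opt}+2\epsilon$, because $A_k$ is a coordinate of an $\epsilon$-optimal allocation. This proves (9).

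Otherwise wide plans have mass at least $1/2$. Then $\mathbb EB\ge M\epsilon/8$ and $\mathrm{Var}\,B\le3\epsilon\,\mathbb EB$. The vector $\mathbf A$ may exceed the budget, and we repair it as follows.

Write $s(\mathbf b)=\sum_kb_k$, $\bar s=\mathbb Es(\mathbf A)\le Q$ and $\sigma=\mathbb E|s(\mathbf A)-\bar s|$. By Lemma 3, imposing the budget only in expectation raises the optimum of $f$ by at most $\epsilon$. Linear programming duality gives $\lambda\ge0$ such that
$$D(\mathbf b):=\mathrm{opt}+\epsilon+\lambda(s(\mathbf b)-Q)-F(\mathbf b)\ge0$$
for every vector of levels $\mathbf b$. Since $\mathbb EF(\mathbf A)\ge\mathrm{opt}-\epsilon$, we have
$$\mathbb ED(\mathbf A)+\lambda(Q-\bar s)\le2\epsilon .$$
By the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2$:
$$|s(\mathbf A)-\bar s|\le8\sigma,\qquad D(\mathbf A)\le16\epsilon,\qquad B\ge M\epsilon/16=425\epsilon .$$

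Fix such an outcome. Draw an independent copy of $\mathbf A$. Keep it if its total lies on the opposite side of $\bar s$ from $s(\mathbf A)$, and otherwise replace it by a second independent copy. The resulting law has density at most $2$ relative to the law of $\mathbf A$, so its expected $D$ is at most $4\epsilon$. Its expected total differs from $\bar s$ by $\sigma/2$, in the direction opposite to $s(\mathbf A)$.

We can therefore mix this law with the fixed vector $\mathbf A$ so that the expected total is exactly $\bar s$ and $\mathbf A$ has weight at least $1/17$. (If $s(\mathbf A)=\bar s$, use $\mathbf A$ alone.) Under this mixture, the expectation of $F$ is at least
$$\mathrm{opt}+\epsilon-2\epsilon-16\epsilon=\mathrm{opt}-17\epsilon,$$
and the expectation of $\sum_ku_k$ is at least $B/17\ge25\epsilon$.

Lemma 3 with $q_k=u_k$ now gives
$$\mathrm{opt}'\ge\mathrm{opt}-17\epsilon-\epsilon/2+25\epsilon-6\epsilon\ge\mathrm{opt}+\epsilon .$$
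This happens with probability at least $1/2$, which proves (9). Together, (8) and (9) show that the Bayesian regret is at least $T\epsilon/5$.

**Step 5: localization.** The random instance is at distance $B$ from $f$. The summands of $B$ are independent and lie in $[0,3\epsilon]$, so $\mathbb Ee^{B/(3\epsilon)}\le e^{(e-1)M/6}$. For a large universal $C$, it follows that
$$\Pr\{B>C\epsilon\ln(2KT)\}\le\frac1{10KT}.$$
These instances contribute at most $1/10\le T\epsilon/10$ to the Bayesian regret. Some instance within the required distance therefore has regret at least $T\epsilon/10$. ∎

## C Proof of Theorem 3

Suppose the best grid allocation is within $1/T$ of the continuous optimum. Then Property 1 of Lemma 1 holds for the continuous gaps with $5/T$ in place of $4/T$. Sections A.3 and A.5 apply unchanged. It remains to bound the rounding loss.

*Part 1.* Rounding each coordinate down loses at most $KLQ/(N-1)\le1/T$.

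*Part 2.* Let $V(Q)\in[0,K]$ be the optimum with budget $Q$. This function is nondecreasing. Put $\zeta=K/(N-1)$.

Rounding up an allocation of budget $(1-\zeta)Q$ gives a feasible grid allocation whose reward is no smaller. The loss is thus at most $V(Q)-V((1-\zeta)Q)$. Moreover,
$$\int_0^{Q_{\max}}\big[V(Q)-V((1-\zeta)Q)\big]\,dQ\le\int_{(1-\zeta)Q_{\max}}^{Q_{\max}}V(Q)\,dQ\le\zeta KQ_{\max}.$$
By Markov's inequality, the loss exceeds $1/T$ on a set of measure at most $\zeta KTQ_{\max}\le\delta Q_{\max}$. ∎

## D Proof of Theorem 4

**Upper bound.** In both classes, $2G$ bounds every gap and also bounds $\sum_k(g_k(a_k)-g_k(0))$. The regret is thus at most $\min\{KT,2GT\}$.

Apply Theorem 3 with $N=1+\lceil KLQT\rceil$, together with part 1 of Corollary 1. The term $K\sqrt{\Lambda T}$ dominates that bound only if $G\le K\sqrt{\Lambda/T}$. In that case $GT\le(\Lambda K^2G)^{1/3}T^{2/3}$, so the term can be dropped.

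**Lower bound.** Group $K'=2\lfloor K/2\rfloor$ resources into pairs, and give any remaining resource a constant reward. Put $x=Q/K'$ and choose slopes as follows:

- In the Lipschitz class, let $\lambda=L$ and $\lambda_0=0$.
- In the monotone class, let $\lambda=\lambda_0=\min\{L,1/x\}/8$.

Set
$$\ell=\lambda x,\qquad m=\big\lceil5\max\{1,\ \ell,\ (\ell^2T)^{1/3}\}\big\rceil,\qquad r=\ell/m .$$
For $j\in[m]$, define the tent
$$\psi_j(a)=\max\{0,\ r-\lambda|a-(2j-1)x/m|\}.$$
The tents are positive on disjoint subintervals of $[0,2x]$.

Independently for each pair, draw $j$ uniformly from $[m]$. Both resources in the pair have the base reward $\frac14+\lambda_0\min\{a,2x\}$. Add $\psi_j$ to the first and $\psi_{m+1-j}$ to the second. The resulting functions belong to the required class and take values in $[1/4,3/4]$.

The two peaks of a pair use total budget $2x$. Playing all the peaks is therefore feasible. It maximizes both the total base reward and every tent. Hence the gap of any allocation is at least $r$ times the number of paired resources that miss their tent.

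Fix a pair and condition on the indices of all other pairs. Let $n_j\le2T$ count the plays, by either resource of the pair, that fall inside its tent for index $j$. Then $\sum_jn_j\le2T$. Let $\mathbb E_0$ refer to the instance in which this pair has no tents.

The change of measure behind (5) gives
$$\mathbb E_jn_j\le\mathbb E_0n_j+2T\sqrt{3r^2\,\mathbb E_0n_j}.$$
Since $m\ge5$ and $r^2T/m\le1/125$, averaging over $j$ yields
$$\frac1m\sum_j\mathbb E_jn_j\le\frac{2T}m+2T\sqrt{\frac{6r^2T}m}\le T .$$
Each pair therefore contributes at least $rT$ to the expected regret. The total is at least
$$\frac{K'rT}2=\Omega\Big(KT\min\big\{1,\ \ell,\ (\ell/T)^{1/3}\big\}\Big).$$
In both classes $K\ell=\Theta(G)$, which gives the stated bound. ∎
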